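\documentclass[11pt]{article}

\usepackage[numbers]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dmax}{d_{\mathrm{max}}}
\newcommand{\Lobs}{\widehat{L}^{\mathrm{e}}}
\newcommand{\Ltrue}{\widehat{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof for Bandits With Evolving Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bound of Bar-On and Mansour for adversarial bandits whose feedback is revised over time. The proof measures a change in the loss estimates by its $\ell_1$ norm weighted by the action probabilities. In this norm, the cost of inaccurate feedback is bounded on every run of the algorithm by the triangle inequality. No intermediate loss estimates, Dikin ellipsoids or variance cancellations are needed. For the same algorithm, the argument also gives smaller constants, a weaker condition on the regularizer, and an inaccuracy term in the $\ell_\infty$ norm in place of the truncated $\ell_2$ norm.
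\end{abstract}

\section{Introduction}\label{sec:intro}
A learner often has to act on provisional information. A recorded sale may be refunded, and a preliminary measurement may be corrected in either direction. By the time the correction arrives, the earlier value has already influenced other decisions.

\paragraph{Evolving feedback}
Bar-On and Mansour \citep{BM} model this as a game with $K$ actions and $T$ rounds. Before the game starts, an adversary fixes true losses $\ell_t\in[0,1]^K$ and feedback losses $\ell_\tau^{(t)}\in[0,1]^K$ for all $\tau\le t\le T$. In round $t$ the agent plays $a_t\in[K]$, pays $\ell_{t,a_t}$, and sees the current report $\ell^{(t)}_{\tau,a_\tau}$ for each round $\tau\le t$. With $a^*$ an action of least total true loss, the regret is
\[
R(T)\triangleq \E\left[\sum_{t=1}^T\left(\ell_{t,a_t}-\ell_{t,a^*}\right)\right].
\]
Let $\dmax\ge0$ be the least integer such that $\ell_\tau^{(t)}=\ell_\tau$ whenever $t-\tau>\dmax$, and let
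\[
\lambda_t\triangleq\sum_{\tau<t}\frac{\|\ell_\tau^{(t-1)}-\ell_\tau\|_2}{1+\|\ell_\tau^{(t-1)}-\ell_\tau\|_2}.
\]
The main result of \citep{BM}, Theorem 2 there,\footnote{Numbering and comparisons refer to the arXiv version of \citep{BM}.} concerns a Follow-The-Regularized-Leader (FTRL) algorithm with parameters $\eta,\gamma>0$. It states that if $1/\sqrt{\gamma}\ge128(1+\dmax)$, then
\begin{equation}\label{eq:BM}
R(T)\le 1+\frac{K\ln T}{\gamma}+\frac{\ln K}{\eta}+\eta\left(24KT+40\sum_{t=1}^T\lambda_t\right).
\end{equation}

\subsection{Contributions and outline}
\paragraph{A simpler proof}
Section~\ref{sec:ftrl} proves Eq.~\eqref{eq:BM} for the same algorithm and for every permitted $\eta$ and $\gamma$. The proof in \citep{BM}, which is the only earlier one we know, works in the quadratic norm given by the inverse Hessian of the regularizer. The bound on a single importance-weighted estimate in that norm carries a factor $\sqrt K$. To keep this factor away from $\lambda_t$, that proof builds two intermediate loss sequences, splits the drift into four terms, and cancels cross terms in a second-moment computation. It also imports three lemmas on Dikin ellipsoids from \citep{unified}.

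We measure a perturbation $x$ by $\sum_i p_i|x_i|$ instead. An importance-weighted estimate has size at most $1$ under the distribution $p$ that sampled it, so the factor $\sqrt K$ never appears. What remains is to show that this size controls the movement of FTRL for perturbations of either sign. This is Lemma~\ref{lem:sensitivity}, which needs only the optimality conditions and the mean value theorem. The theorem follows from three applications of that lemma and the usual be-the-leader bound.

\paragraph{A stronger bound}
The proof gives Theorem~\ref{thm:main}, which requires only $1/\gamma\ge12(1+\dmax)$ and measures each feedback error in $\ell_\infty$. Section~\ref{sec:applications} records two consequences of the analysis. The lemmas are proved in Appendix~\ref{sec:proofs}, without appeal to any result from the online learning literature.

\subsection{Additional related works}
Several ingredients come from the study of delayed feedback. Bounding ratios of action probabilities across a delay window goes back to the analyses of Exp3 in \citep{CGMM,TCS}, and was done for FTRL in \citep{MZS,unified,BM}. Lemma~\ref{lem:stability} follows this pattern. The split into cheating regret and drift follows \citep{GJ,unified,BM}.

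Closest in spirit are the drift bounds of Gy\"orgy and Joulani \citep{GJ} for Exp3 and of van der Hoeven and Cesa-Bianchi \citep{HC} for FTRL. Like ours, they are linear in the missing loss estimates. Those analyses use that missing losses are nonnegative and have not yet affected the agent's play. Both properties fail for evolving feedback.

Using a log barrier to obtain multiplicative stability is a known device \citep{BCL,WL}. The inequality behind Lemma~\ref{lem:sensitivity}(a) is a coordinatewise form of the gradient inequality for self-concordant functions \citep[Theorem 4.1.7]{Nesterov}, which we verify directly.

\section{Evolving FTRL}\label{sec:ftrl}
We first recall the algorithm of \citep{BM}. Absolute values and inequalities of vectors are taken coordinatewise, $e_a$ is the $a$-th unit vector, and $\Delta_K$ is the probability simplex. For $L\in\R^K$, let
\[
p(L)\triangleq\argmin_{p\in\Delta_K}\left(p\cdot L+\Phi(p)\right),
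\qquad
\Phi(p)\triangleq\sum_{i\in[K]}\phi(p_i),
\qquad
\phi(z)\triangleq\left(\frac z\eta-\frac1\gamma\right)\ln z.
\]
The function $\phi$ is strictly convex and tends to $+\infty$ at $0$. The minimizer is therefore unique and has positive coordinates.

\begin{algorithm}[ht]
\caption{Evolving FTRL \citep{BM}}\label{alg:ftrl}
\begin{algorithmic}[1]
\For{$t=1$ \textbf{to} $T$}
  \State Set $\Lobs_t=\sum_{\tau<t}\ell^{(t-1)}_{\tau,a_\tau}v_\tau$ and $p_t=p(\Lobs_t)$.
  \State Draw $a_t\sim p_t$ and set $v_t=e_{a_t}/p_{t,a_t}$.
  \State Receive $\ell^{(t)}_{\tau,a_\tau}$ for every $\tau\le t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Loss estimates}
The importance weights $v_t$ in Algorithm~\ref{alg:ftrl} satisfy $p_t\cdot v_t=1$. For the analysis, we attach the same weights to the true losses:
\[
\hat\ell_t\triangleq\ell_{t,a_t}v_t,
\qquad
\Ltrue_t\triangleq\sum_{\tau<t}\hat\ell_\tau,
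\qquad
q_t\triangleq p(\Ltrue_t).
\]
Both $p_t$ and $q_t$ are determined by $a_1,\dots,a_{t-1}$. Conditionally on these actions, $\hat\ell_t$ has mean $\ell_t$ and $1/p_{t,a_t}$ has mean $K$.

\paragraph{Feedback accuracy measure}
Our bound is stated in terms of
\[
\delta_t\triangleq\sum_{\tau<t}\|\ell_\tau^{(t-1)}-\ell_\tau\|_\infty .
\]
Every $z\in[-1,1]^K$ has $\|z\|_\infty\le\min\{1,\|z\|_2\}\le 2\|z\|_2/(1+\|z\|_2)$, so
\begin{equation}\label{eq:delta-lambda}
\delta_t\le2\lambda_t .
\end{equation}
From now on, fix an integer $d\ge1+\dmax$. Then
\begin{equation}\label{eq:settled}
\ell_\tau^{(t-1)}=\ell_\tau\qquad\text{whenever }\tau<t-d,
\end{equation}
and in particular $\delta_t\le d$.

\subsection{Analysis}
\subsubsection{Drift terms}
Since $\E[\ell_{t,a_t}]=\E[p_t\cdot\ell_t]$ and $\E[q_t\cdot\ell_t]=\E[q_t\cdot\hat\ell_t]$, the regret splits as
\begin{equation}\label{eq:split}
R(T)=\E\sum_{t=1}^T\underbrace{(p_t-q_t)\cdot\ell_t}_{\text{observation drift}}
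+\E\sum_{t=1}^T\underbrace{(q_t-q_{t+1})\cdot\hat\ell_t}_{\text{one-step drift}}
+\underbrace{\E\sum_{t=1}^T\left(q_{t+1}\cdot\hat\ell_t-\ell_{t,a^*}\right)}_{\text{cheating regret}}.
\end{equation}
In the notation of \citep{BM}, the first sum is $H_1+H_2+H_3$ and the second is $H_4$. We bound the first sum in one piece.

\subsubsection{Bounds}
The bound on the cheating regret is standard, and is the same as in \citep{BM}.

\begin{restatable}{lemma}{lemcheating}\label{lem:cheating}
For all $\eta,\gamma>0$, the cheating regret in Eq.~\eqref{eq:split} is at most $1+\frac{K\ln T}{\gamma}+\frac{\ln K}{\eta}$.
\end{restatable}

The next lemma is the main tool. Part (a) comes from the log barrier in $\Phi$, and part (b) from the entropy.

\begin{restatable}{lemma}{lemsensitivity}\label{lem:sensitivity}
Let $L,x\in\R^K$, $p=p(L)$ and $q=p(L+x)$. If $p\cdot|x|\le\frac1{3\gamma}$, then
\begin{enumerate}
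\item[(a)] $\frac12p\le q\le\frac32p$;
\item[(b)] $(p-q)\cdot\ell\le\frac32\eta\,\|\ell\|_\infty\,(p\cdot|x|)$ for every $\ell\in\R^K_+$.
\end{enumerate}
\end{restatable}

When $1/\gamma\ge12d$, Lemma~\ref{lem:sensitivity} applies to every perturbation with $p\cdot|x|\le4d$. Taking $x=\Lobs_t-\Lobs_s$ shows that the played distributions change slowly.

\begin{restatable}{lemma}{lemstability}\label{lem:stability}
If $1/\gamma\ge12d$, then on every run of Algorithm~\ref{alg:ftrl} we have $p_s\le2p_t$ for all $s,t\in[T]$ with $|s-t|\le d$.
\end{restatable}

Taking $x=\Ltrue_t-\Lobs_t$, and then $x=\hat\ell_t$, bounds the two drift terms.

\begin{restatable}{lemma}{lemdrift}\label{lem:drift}
If $1/\gamma\ge12d$, then on every run of Algorithm~\ref{alg:ftrl} and for all $t\in[T]$,
\[
(p_t-q_t)\cdot\ell_t\le3\eta\delta_t
\qquad\text{and}\qquad
(q_t-q_{t+1})\cdot\hat\ell_t\le\frac{9\eta}{4p_{t,a_t}}.
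\]
\end{restatable}

Inserting Lemmas~\ref{lem:cheating} and~\ref{lem:drift} into Eq.~\eqref{eq:split}, and using $\E[1/p_{t,a_t}]=K$, proves the theorem.

\begin{theorem}\label{thm:main}
For all $\eta,\gamma>0$ with $1/\gamma\ge12(1+\dmax)$, Algorithm~\ref{alg:ftrl} satisfies
\[
R(T)\le1+\frac{K\ln T}{\gamma}+\frac{\ln K}{\eta}+\eta\left(\frac94KT+3\sum_{t=1}^T\delta_t\right).
\]
\end{theorem}

The hypothesis of \citep{BM} reads $1/\gamma\ge128^2(1+\dmax)^2$, so it implies ours. Together with Eq.~\eqref{eq:delta-lambda}, this recovers their theorem in full.

\begin{corollary}[Theorem 2 of Bar-On and Mansour]\label{cor:BM}
If $1/\sqrt\gamma\ge128(1+\dmax)$, then Algorithm~\ref{alg:ftrl} satisfies Eq.~\eqref{eq:BM}. The constants $24$ and $40$ can be lowered to $\frac94$ and $6$.
\end{corollary}

The tuned bound of \citep{BM} follows as well. Given $\bar\Lambda\ge\sum_t\lambda_t$, they take $\eta=(KT+\bar\Lambda)^{-1/2}$ and $\gamma=\eta K\le\sqrt{K/T}$. For $T\ge144K(1+\dmax)^2$, Theorem~\ref{thm:main} then gives
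\[
R(T)\le1+\left(6+\ln(KT)\right)\sqrt{KT+\bar\Lambda}.
\]
This covers their range $T\ge256K\dmax^4$ when $\dmax\ge2$. When $\dmax\le1$, the remaining horizons have $T<576K$, and there $R(T)\le T\le24\sqrt{KT}$.

If $d$ is known, the two parameters can be tuned separately.

\begin{corollary}\label{cor:tuned}
Let $K\ge2$, and suppose that $d\ge1+\dmax$ and $B\ge\sum_t\delta_t$ are known. With $\gamma=\frac1{12d}$ and $\eta=\sqrt{\frac{\ln K}{3(KT+B)}}$, Algorithm~\ref{alg:ftrl} satisfies, for every $T$,
\[
R(T)\le1+12dK\ln T+\sqrt{12(KT+B)\ln K}.
\]
\end{corollary}

\section{Applications}\label{sec:applications}
\subsection{Optimistic delayed feedback}
Suppose that a hint stands in for each loss during $d\ge1$ rounds: $\ell_\tau^{(t)}=\tilde\ell_\tau$ for $\tau\le t<\tau+d$, and $\ell_\tau^{(t)}=\ell_\tau$ afterwards. Each hint contributes to at most $d$ of the terms $\delta_t$, so Corollary~\ref{cor:tuned} gives the following.

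\begin{corollary}
If $H\ge\sum_t\|\tilde\ell_t-\ell_t\|_\infty$ is known, then Algorithm~\ref{alg:ftrl}, tuned with $B=dH$, has regret
\[
O\left(\sqrt{(KT+dH)\ln K}+dK\ln T\right).
\]
\end{corollary}

For example, a hint that is wrong by $1/\sqrt K$ in every coordinate contributes $1/\sqrt K$ to $\delta_t$ while it is in use. It contributes $1/2$ to $\lambda_t$.

\subsection{Full-information feedback}
The other theorem of \citep{BM} treats full information. Its proof is already short, and we note only that the same computation yields it. The agent now uses exponential weights, $p_i(L)\propto e^{-\eta L_i}$, evaluated at $L_t^{\mathrm e}=\sum_{\tau<t}\ell_\tau^{(t-1)}$. Write $L_t=\sum_{\tau<t}\ell_\tau$.

For this map, Eqs.~\eqref{eq:kkt} and~\eqref{eq:centered} below hold with $\phi(z)=\frac z\eta\ln z$ and any $x$. Since $\sum_i\max\{p_i,q_i\}\le2$, they give
\[
\left(p(L_t^{\mathrm e})-p(L_t)\right)\cdot\ell_t\le2\eta\|L_t^{\mathrm e}-L_t\|_\infty .
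\]
For losses in $[0,1]$, the sequence $p(L_t)$ has regret at most $\frac{\ln K}\eta+\frac{\eta T}8$ \citep[Theorem 2.2]{CL}. Hence
\[
R(T)\le\frac{\ln K}{\eta}+\eta\left(\frac T8+2\sum_{t=1}^T\|L_t^{\mathrm e}-L_t\|_\infty\right),
\]
which implies Theorem 1 of \citep{BM}.

\section{Discussion}
Lemmas~\ref{lem:sensitivity}--\ref{lem:drift} are deterministic. The dependence between a provisional report and the later actions that it influences therefore never has to be analyzed.

Bar-On and Mansour ask whether their bounds can be improved when the feedback errors are small. Theorem~\ref{thm:main} gives such an improvement in the bandit setting, when the errors are spread over many actions. We prove no matching lower bound in terms of $\sum_t\delta_t$. We also do not know whether the additive term $dK\ln T$ in Corollary~\ref{cor:tuned} can be removed.

\appendix
\section{Deferred proofs from Section~\ref{sec:ftrl}}\label{sec:proofs}

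\subsection{Cheating regret bound}
\lemcheating*
\begin{proof}
Let $F(L)=\min_{p\in\Delta_K}(p\cdot L+\Phi(p))$. The point $q_{t+1}$ attains $F(\Ltrue_{t+1})$ and is feasible for $F(\Ltrue_t)$, so $q_{t+1}\cdot\hat\ell_t\le F(\Ltrue_{t+1})-F(\Ltrue_t)$. Summing over $t$ gives, for every positive $u\in\Delta_K$,
\[
\sum_{t=1}^Tq_{t+1}\cdot\hat\ell_t\le u\cdot\Ltrue_{T+1}+\Phi(u)-\Phi(q_1).
\]
By symmetry $q_1$ is uniform, so $\Phi(q_1)=\frac{K\ln K}\gamma-\frac{\ln K}\eta$. Take $u=(1-\frac1T)e_{a^*}+\frac1Tq_1$. Then $u_i\ge\frac1{KT}$ for all $i$, so $\Phi(u)\le\frac{K\ln(KT)}\gamma$. Finally, $\E[u\cdot\Ltrue_{T+1}]=\sum_tu\cdot\ell_t\le1+\sum_t\ell_{t,a^*}$.
\end{proof}

\subsection{Perturbation bound}
\lemsensitivity*
\begin{proof}
By the optimality conditions, neither $L_i+\phi'(p_i)$ nor $L_i+x_i+\phi'(q_i)$ depends on $i$. Hence there is $\mu\in\R$ such that
\begin{equation}\label{eq:kkt}
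\phi'(p_i)-\phi'(q_i)=x_i-\mu\qquad\text{for all }i\in[K].
\end{equation}

(a) Let $r=\max_i|p_i-q_i|/p_i$, so that $q\le(1+r)p$. We have $\phi'(z)=\frac{1+\ln z}\eta-\frac1{\gamma z}$, and the first summand is increasing. Therefore
\[
\frac{r^2}{1+r}
\le\sum_i\frac{(p_i-q_i)^2}{p_iq_i}
\le\gamma\sum_i(p_i-q_i)\left(\phi'(p_i)-\phi'(q_i)\right)
=\gamma\,(p-q)\cdot x
\le\gamma r\,(p\cdot|x|)\le\frac r3 .
\]
The first step keeps only a coordinate that attains $r$. The equality uses Eq.~\eqref{eq:kkt} and $\sum_i(p_i-q_i)=0$. It follows that $r\le\frac12$.

(b) We have $\phi''(z)\ge\frac1{\eta z}$. The mean value theorem thus turns Eq.~\eqref{eq:kkt} into
\[
p_i-q_i=w_i(x_i-\mu),\qquad\text{where }0<w_i\le\eta\max\{p_i,q_i\}.
\]
Let $c=\sum_iw_i\ell_i/\sum_iw_i$. Then $\sum_iw_i(\ell_i-c)=0$, and $|\ell_i-c|\le\|\ell\|_\infty$ because $\ell_i$ and $c$ both lie in $[0,\|\ell\|_\infty]$. Using $\sum_i(p_i-q_i)=0$ once more,
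\begin{equation}\label{eq:centered}
(p-q)\cdot\ell=\sum_iw_i(x_i-\mu)(\ell_i-c)=\sum_iw_ix_i(\ell_i-c)\le\eta\|\ell\|_\infty\sum_i\max\{p_i,q_i\}|x_i|.
\end{equation}
By (a), $\max\{p_i,q_i\}\le\frac32p_i$.
\end{proof}

\subsection{Drift bounds}
\lemstability*
\begin{proof}
We use induction on the larger index. Equal indices are trivial, so let $s<t\le s+d$, and assume the claim for all pairs of indices below $t$.

The difference $\Lobs_t-\Lobs_s$ is a combination of the vectors $v_\tau$, $\tau<t$, with coefficients in $[-1,1]$. By Eq.~\eqref{eq:settled}, the coefficients with $\tau<s-d$ vanish. At most $2d$ indices remain, and each satisfies $\tau<t$ and $|\tau-s|\le d$. For these indices the induction hypothesis gives $p_s\cdot v_\tau\le2p_\tau\cdot v_\tau=2$. Hence
\[
p_s\cdot|\Lobs_t-\Lobs_s|\le4d\le\frac1{3\gamma}.
\]
Lemma~\ref{lem:sensitivity}(a) gives $\frac12p_s\le p_t\le\frac32p_s$, so both $p_s\le2p_t$ and $p_t\le2p_s$ hold.
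\end{proof}

\lemdrift*
\begin{proof}
By Eq.~\eqref{eq:settled}, only the rounds $t-d\le\tau<t$ contribute to $\Ltrue_t-\Lobs_t$. For these rounds, Lemma~\ref{lem:stability} gives $p_t\cdot v_\tau\le2$. Hence
\[
p_t\cdot|\Ltrue_t-\Lobs_t|
\le\sum_{\tau<t}\left|\ell_{\tau,a_\tau}-\ell^{(t-1)}_{\tau,a_\tau}\right|(p_t\cdot v_\tau)
\le2\delta_t\le2d\le\frac1{3\gamma}.
\]
Lemma~\ref{lem:sensitivity}, applied to the pair $(p_t,q_t)$, yields $(p_t-q_t)\cdot\ell_t\le3\eta\delta_t$ and $q_t\le\frac32p_t$.

The latter bound implies $q_t\cdot\hat\ell_t\le\frac32p_t\cdot v_t=\frac32\le\frac1{3\gamma}$. We may therefore apply Lemma~\ref{lem:sensitivity}(b) to the pair $(q_t,q_{t+1})$, with $x=\ell=\hat\ell_t$:
\[
(q_t-q_{t+1})\cdot\hat\ell_t\le\frac32\eta\,\|\hat\ell_t\|_\infty\,(q_t\cdot\hat\ell_t)\le\frac{9\eta}{4p_{t,a_t}}.\qedhere
\]
\end{proof}

\end{document}
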